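\documentclass[10pt,a4paper,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\brk}{\underline{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf Least-Squares Precision Is as Hard as Matrix Multiplication for Algebraic Algorithms with Condition-Independent Cost}
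\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sketching methods for linear models may stop once they reach the statistical precision of ordinary least squares (OLS). We determine how much work this precision requires. We consider all randomized algorithms that use real arithmetic, square roots and comparisons, and whose operation count is bounded independently of the conditioning of the design and of the signal-to-noise ratio. For Gaussian designs with a large number $d$ of features and $k\le d$ responses, attaining the OLS rate for $n\ge d$ samples requires $\Omega(\MM(d,n,k)+d^{\omega})$ operations. Here $\MM(d,n,k)$ is the asymptotic cost of multiplying a $d\times n$ matrix by an $n\times k$ matrix, and $\omega$ is the exponent of square matrix multiplication. The bound holds for any number of available samples, even when oblivious sketches are free. A sketched warm start followed by iterative sketching attains it up to a factor $n^{o(1)}$. For the same class of algorithms, learning a centered $d$-dimensional Gaussian to a small constant total variation distance has exactly the exponent of multiplying a $d\times d^2$ matrix by a $d^2\times d$ matrix. The main step shows that, in the presence of a very strong nuisance signal, every such algorithm learns no more about the remaining data than a data-dependent linear sketch whose size is controlled by the operation count.
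\bigskip

\noindent{\bf Keywords:} least-squares estimation, randomized sketching, matrix multiplication, algebraic complexity, covariance estimation

\noindent{\bf MSC codes:} 62J05, 65F20, 68Q17, 68W20
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the linear statistical model with $N$ samples, $d$ features and $k$ responses,
\begin{equation}\label{eq:model}
Y=XB+\zeta .
\end{equation}
Here $X\in\R^{N\times d}$ has full column rank, $B\in\R^{d\times k}$ is unknown, and the entries of $\zeta$ are independent $\mathcal N(0,1)$ variables. Since $B$ is arbitrary, fixing the noise level does not restrict the signal-to-noise ratio. The ordinary least-squares (OLS) estimator and its prediction error are
\[
\hat B=(X^\top X)^{-1}X^\top Y,\qquad \E\|X(\hat B-B)\|_F^2=dk .
\]
There is little statistical benefit in computing $\hat B$ much more accurately than this error, and randomized sketching methods take advantage of the slack.

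\textit{Sketch-and-Solve} \citep{sarlos,drineas} replaces the data by $(SX,SY)$, where $S$ is a random matrix with $n\ll N$ rows. It is cheap, but its precision is only that of about $n$ samples \citep{pilanci,dobriban}. \textit{Iterative-Sketching} \citep{rokhlin,pilanci,wang} uses the sketch as a preconditioner and recovers full precision from repeated products with $X$ and $X^\top$. The SLSE-FRS framework of Chen, Xie and Yang \citep{slse} joins the two. It moves through sketched problems of growing size and solves each only to its own statistical precision. For one response, its purpose is to reach OLS precision at a cost close to that of reading the data.

This program rests on an exchange between operations and statistical precision. We ask for the best possible rate of exchange:
\begin{quote}
How many operations does an algorithm need to produce an estimator that is worth $n$ samples?
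\end{quote}
For $k\le d$, the known methods pay for two things. They factor a $d\times d$ sketched Hessian, and they multiply a $d\times n$ matrix by an $n\times k$ matrix. A different algorithm might avoid both. After all, OLS precision calls only for a constant relative error in the noise term $(X^\top X)^{-1}X^\top\zeta$. The same question arises for covariance estimation, where the fastest known sample-efficient methods cost as much as forming $X^\top X$ \citep{cheng,liye}.

Three obstacles stand in the way of a lower bound. First, the classical reductions from matrix multiplication need exact answers, and we know of no way to recover an exact product of the same size from answers with constant relative error. Second, an estimator need not be linear, unbiased or continuous. It may be piecewise constant, in which case its derivatives say nothing. Third, the statistical lower bounds for sketching assume that the data are seen through a sketch, whereas a general algorithm reads every entry.

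We overcome these obstacles by using a familiar strength of sketching methods: their cost can be bounded independently of the condition number of $X$ and of the size of $B$. An algorithm with this property must cancel an arbitrarily strong signal exactly before it can see the noise. We show that this cancellation contains an exact matrix product, however rough the final estimate is.

\subsection{Contributions}
All lower bounds below concern randomized algebraic algorithms (Definition \ref{def:alg}) with a single operation bound for all parameter values, and hold for sufficiently large $d$. They use no unproved hypothesis. They are expressed through the cost $\MM(x,y,z)$ of multiplying an $x\times y$ matrix by a $y\times z$ matrix, defined in Section \ref{sec:framework}, and through $d^\omega=\MM(d,d,d)$.

First, we prove a structure theorem (Theorem \ref{thm:structure}). Suppose that a matrix $Z$ is hidden under a nuisance signal whose strength tends to infinity. The limiting output of any algorithm then depends on $Z$ only through an affine subspace that contains $Z$. The subspace depends on the data, but conditioning on it has exactly the same effect as conditioning on a fixed subspace. Its codimension can be large only if the algorithm pays for a correspondingly large matrix product.

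Second, we answer the question above (Theorem \ref{thm:main}). For Gaussian designs of unknown covariance and $k\le d\le n$, the precision of $n$ samples requires
\[
\Omega\big(\MM(d,n,k)+d^\omega\big)
\]
operations, however many samples are available. A standard two-stage sketching method matches this up to a factor $n^{o(1)}$ (Theorem \ref{thm:upper}). For one response the bound is $\Omega(nd+d^\omega)$, so the cost of factoring the sketched Hessian cannot be avoided. For $k=d$, nothing improves on the exponent of solving one subsampled problem directly.

Finally, we derive the corresponding bound for arbitrary fixed designs (Corollary \ref{cor:fixed}) and for covariance estimation in relative error (Corollary \ref{cor:cov}). In particular, within this class of algorithms, the empirical covariance has the optimal exponent for learning a centered Gaussian in total variation distance.

The results do not cover bit complexity, or algorithms whose cost grows with the condition number or the signal-to-noise ratio. Remark \ref{rem:scope} explains why our model needs this restriction.

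\subsection{Additional related work}
Further sequential and multilevel sketching methods appear in \citep{spcg,haas}, and fast subspace embeddings give least-squares solvers whose cost is close to the input size plus $d^\omega$ \citep{chenakkod}. The lower bounds of \citep{pilanci,epperlywebber} concern estimators built from one sketch. Those of \citep{braverman,derezinski} concern algorithms that access the matrix through matrix--vector products. Cheng, Diakonikolas, Ge and Woodruff \citep{cheng} raised the question of estimating a Gaussian covariance faster than by rectangular matrix multiplication, and gave evidence that oblivious sketching does not suffice. Musco et al.\ \citep{musco} related highly accurate approximation of spectral sums to triangle detection. We know of no earlier lower bound by rectangular matrix multiplication at statistical accuracy for algorithms with unrestricted access to the data.

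For exact problems, reductions from matrix multiplication are classical \citep{baur,bkl,bcs}. Differentiating an identity that the output must satisfy is the method used in \citep{bkl} for kernels and orthogonal bases, and we use it too. Andrews \citep{andrews}, building on \citep{andrewsforbes}, bounded the complexity of every nonzero multiple of the determinant from below by the border rank of matrix multiplication. After clearing denominators, this gives a $d^\omega$ bound for exact rational solvers of linear systems. Our $d^\omega$ term is thus close to known results, although our proof is different and allows square roots. The main new assertions are the term $\MM(d,n,k)$ and the structure theorem.

The proofs also use the flatness of the fibers of a degenerate gradient map \citep{hartman}, a tensor power argument in the spirit of partial matrix multiplication \citep{schonhage}, and a variant of the van Trees argument \citep{gill}. The constant Jacobian in the proof of Theorem \ref{thm:structure} resembles the nilpotency condition for anticipating rotations of Gaussian measure in \citep{ustunel}.

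\subsection{Organization}
Section \ref{sec:framework} defines the model of computation. Section \ref{sec:upper} records the matching algorithm. Section \ref{sec:lower} states the lower bounds, and Section \ref{sec:conclusion} lists open problems. All proofs are in the appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. A matrix is \emph{standard Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. The letters $c,c',C,d_0$ denote positive absolute constants. Logarithms are natural unless a base is shown.

\section{The computational framework}\label{sec:framework}
We use algebraic computation trees and do not charge for linear operations; see \citep{bcs} for background.

\begin{definition}\label{def:alg}
A \emph{deterministic algebraic algorithm} is a finite tree with real inputs. At each node, the \emph{available values} are all affine combinations, with arbitrary real constant coefficients, of the inputs and of the results obtained at earlier nodes. Each internal node does one of the following:
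\begin{itemize}
\item it multiplies or divides two available values;
\item it takes the square root of an available value;
\item it branches three ways on the sign of an available value.
\end{itemize}
Each terminal node outputs a list of available values. No input may cause a division by zero or a square root of a negative number. The \emph{cost} is the depth of the tree. A \emph{randomized algorithm of cost $T$} is a random tree of depth at most $T$, drawn independently of the data.
\end{definition}

Every program that performs at most $T$ real arithmetic operations, square roots and comparisons is of this form. The model gives away much more. Random numbers, dense oblivious sketches, and any computation on the outcomes of comparisons are all free.

\begin{definition}\label{def:prec}
An algorithm with input $(X,Y)$ and output $\tilde B$ has \emph{precision $n$} if the following holds for every positive definite $\Sigma\in\R^{d\times d}$ and every $B\in\R^{d\times k}$. When the rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors and $Y$ follows \eqref{eq:model} with independent noise,
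\[
\Pr\Big\{\|\Sigma^{1/2}(\tilde B-B)\|_F^2\le \frac{dk}{n}\Big\}\ge\frac23 .
\]
\end{definition}

Up to constants, this is the precision of OLS on $n$ samples when $n\ge 2d$. The number $N$ of rows supplied to the algorithm is arbitrary.

For $a_1,a_2,a_3\ge0$, let $\omega(a_1,a_2,a_3)$ be the exponent of multiplying an $x^{a_1}\times x^{a_2}$ matrix by an $x^{a_2}\times x^{a_3}$ matrix as $x\to\infty$. Put $\omega=\omega(1,1,1)\in[2,3]$. For real $x,y,z\ge1$ define
\[
\MM(x,y,z)=\exp\omega(\log x,\log y,\log z).
\]
The \emph{border rank} $\brk$ of a bilinear map is the least $r$ for which it is a limit of complex bilinear maps of rank at most $r$. We use the following standard facts \citep{bini,lotti,bcs}.
\begin{itemize}
\item[(M1)] The function $\omega(\cdot,\cdot,\cdot)$ is symmetric, nondecreasing, positively homogeneous and convex, and $\omega(a_1,a_2,0)=a_1+a_2$. In particular, $\MM(d,n,1)=nd$ and $\MM(\alpha x,y,z)\le \alpha\MM(x,y,z)$ for $\alpha\ge1$.
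\item[(M2)] For integers $x,y,z$, the product of an $x\times y$ and a $y\times z$ matrix has border rank at least $\MM(x,y,z)$. Border rank is submultiplicative under tensor products, and the condition $\brk\le r$ is Zariski closed.
\item[(M3)] For $x,y,z\le D$, this product can be computed in $\MM(x,y,z)D^{o(1)}$ arithmetic operations. A positive definite $d\times d$ matrix can be inverted in $d^{\omega+o(1)}$ operations.
\end{itemize}

Given $p\ge1$ and a linear subspace $\cW$ of $\ell\times m$ matrices, we write
\begin{equation}\label{eq:tensor}
\cT_{\cW}:\R^{\ell\times p}\times\cW\to\R^{p\times m},\qquad (\Delta,W)\mapsto\Delta^\top W .
\end{equation}
This is matrix multiplication with its second factor confined to $\cW$.

\section{An efficient estimator}\label{sec:upper}
The upper bound follows from known techniques \citep{rokhlin,pilanci,epperly}. Algorithm \ref{alg} has the two-stage form of \citep{slse}, with a single subproblem that is solved exactly. The exact solve makes the iteration count independent of the size of $B$.

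Pad the data with zero rows to a power of two $N'<2N$. Let $S$ be a subsampled randomized Hadamard transform (SRHT) with $r=\min\{N',\lceil C(d+\log N)\log(ed)\rceil\}$ rows. Then $\|S\|^2\le2N$, and $S$ can be applied to a vector in $O(N\log N)$ operations. For each fixed $U$ with $d$ orthonormal columns,
\begin{equation}\label{eq:srht}
\Pr\big\{\|U^\top S^\top SU-I_d\|\le1/4\big\}\ge0.99
\end{equation}
when $C$ is large enough \citep{tropp,boutsidis}.

\begin{algorithm}[ht]
\caption{Sketched warm start and iterative refinement}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $X\in\R^{N\times d}$, $Y\in\R^{N\times k}$
\STATE $\hat H\leftarrow(SX)^\top SX$; return $0$ if its inversion meets a zero pivot
\STATE $B_0\leftarrow\hat H^{-1}(SX)^\top SY$, \quad $J\leftarrow\lceil\log_3(2N^{3/2})\rceil$
\FOR{$j\leftarrow0$ {\bfseries to} $J-1$}
\STATE $B_{j+1}\leftarrow B_j+\hat H^{-1}X^\top(Y-XB_j)$
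\ENDFOR
\STATE Return $\tilde B=B_J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $k\le d\le N$. Algorithm \ref{alg} uses $(\MM(d,N,k)+d^\omega)N^{o(1)}$ operations, linear operations included. For every $X$ of full column rank and every $Y$, with probability at least $0.99$,
\[
\|X(\tilde B-\hat B)\|_F\le N^{-1}\|Y-X\hat B\|_F .
\]
For $n\ge d$, applying it to $N=\lceil160n\rceil$ samples gives precision $n$.
\end{theorem}

\section{The complexity of statistical precision}\label{sec:lower}
We first describe what an algorithm can learn about a matrix $Z$ hidden under a strong signal $tVA$, where $V$ is observed and $A$ is not. We allow the coefficients of the algorithm to be Laurent polynomials in $t$, provided that it is a valid algorithm for every $t>0$.

\begin{theorem}\label{thm:structure}
Run a deterministic algebraic algorithm with cost $T$ and $s$ outputs on the input
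\[
(V,\;tVA+Z),\qquad V\in\R^{\ell\times p},\quad A\in\R^{p\times m},\quad Z\in\R^{\ell\times m}.
\]
For almost every $(V,A)$, there is an open set $\Omega\subseteq\R^{\ell\times m}$ of full measure, partitioned into entire affine subspaces called \emph{flats}, with the following properties.
\begin{itemize}
\item[(i)] As $t\to\infty$, the output converges at each $Z\in\Omega$ to a limit $\chi(Z)\in[-\infty,\infty]^s$ that is constant on every flat. On each connected component of $\Omega$, each coordinate of $\chi$ is either real analytic or constantly infinite.
\item[(ii)] There is a $\sigma$-finite measure $\nu$ on the set of flats such that, for every measurable $f\ge0$,
\[
\int f(Z)\,dZ=\int\Big(\int_L f\,d\mathrm{vol}_L\Big)\,d\nu(L).
\]
\item[(iii)] The normal space $\cW$ of every flat satisfies $\brk(\cT_\cW)\le 8T+2s$.
\end{itemize}
\end{theorem}

For Sketch-and-Solve, one can think of the flats as the parallel subspaces $\{Z:SZ=\text{const}\}$. In general they need not be parallel. Property (ii) says that this makes no statistical difference: if $Z$ has a density, its conditional density given its flat is proportional to the original one.

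Property (ii) fails for general partitions into affine subspaces. For example, $z_1/z_2$ is constant on lines through the origin, and conditioning on such a line introduces a radial weight. The proof removes these weights by also keeping track of every quantity that the algorithm divides by.

Property (iii) charges for each linear measurement of $Z$. Combining it with a Fisher information bound gives the main result.

\begin{theorem}\label{thm:main}
Let $d\ge d_0$, $1\le k\le d$ and $n\ge d$, and let $N$ be arbitrary. Every randomized algebraic algorithm with precision $n$ has cost
\[
T\ge c\,\big(\MM(d,n,k)+d^\omega\big).
\]
\end{theorem}

Together with Theorem \ref{thm:upper}, this determines the exponent. For $n=d^a$ and $k=d^b$ with fixed $a\ge1\ge b\ge0$, the optimal cost with sufficiently many samples is
\[
d^{\,\max\{\omega(1,a,b),\;\omega\}+o(1)} .
\]
Any polynomial improvement to Algorithm \ref{alg} within our model would therefore be an improvement to matrix multiplication.

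The next statement uses the fixed-design criterion of \citep{dobriban,slse}. The parameter $\kappa$ bounds the loss in prediction efficiency relative to OLS.

\begin{corollary}\label{cor:fixed}
Let $d\ge d_0$, $k\le d$, $\kappa\ge1$ and $N\ge16\kappa d$. Suppose that a randomized algebraic algorithm of cost $T$ satisfies $\|X(\tilde B-B)\|_F^2\le\kappa dk$ with probability at least $3/4$ in model \eqref{eq:model}, for every $X$ of full column rank and every $B$. Then
\[
T\ge c\,\big(\MM(d,N/\kappa,k)+d^\omega\big).
\]
\end{corollary}

In this setting, reaching OLS precision within a constant factor has the same exponent as reaching the accuracy $N^{-1}$ of Theorem \ref{thm:upper}. Stopping at the noise level, as in SLSE-FRS, can save subpolynomial factors but no more.

\begin{corollary}\label{cor:cov}
Fix $a>1$, and let $d$ be sufficiently large in terms of $a$. A randomized algebraic algorithm of cost $T$ receives any number of independent $\mathcal N(0,\Sigma)$ samples in $\R^d$ and returns a symmetric matrix $\tilde\Sigma$. Put $E=\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I_d$.
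\begin{itemize}
\item[(a)] Suppose that for every positive definite $\Sigma$, with probability at least $2/3$, we have $\|E\|\le1/2$ and $\|E\|_F^2\le d^{2-a}$. Then $T\ge c\,d^{\omega(1,a,1)}$.
\item[(b)] Suppose that for every positive definite $\Sigma$, with probability at least $2/3$, the total variation distance between $\mathcal N(0,\tilde\Sigma)$ and $\mathcal N(0,\Sigma)$ is at most $1/200$. Then $T\ge c\,d^{\omega(1,2,1)}$.
\end{itemize}
\end{corollary}

The empirical covariance of $Cd^a$ samples, respectively $Cd^2$ samples, meets these requirements and attains these exponents.

\begin{remark}\label{rem:scope}
The hard instances have unbounded condition number and signal size, and in this model they must. Suppose that $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $\|B\|$ are at most $\Lambda\ge2$. A tree can then find enough digits of the input with $O(Nd\log(N\Lambda))$ comparisons and read the answer from a table. A lower bound for polynomially bounded $\Lambda$ would need a model that charges for Boolean computation.
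\end{remark}

\section{Conclusions}\label{sec:conclusion}
For algebraic algorithms whose cost is independent of conditioning and signal strength, we have determined the exponent of the cost of statistical precision in linear models with $k\le d$ responses, and in Gaussian covariance estimation in relative error. Sketching methods attain the optimal exponent for regression. Theorem \ref{thm:structure} gives a reason: under a strong nuisance signal, any competitor also sees the data only through linear measurements, and it must pay for them by matrix multiplication.

Several problems remain open. The most important is whether the same bounds hold for well-conditioned covariances or at bounded signal-to-noise ratio, in a model that charges for all operations. The range $k>d$ is not settled here. The structure theorem is not specific to regression, and it may apply to other estimation problems with unbounded linear nuisance parameters.

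\begin{thebibliography}{99}
\small
\bibitem{andrews} R. Andrews. On matrix multiplication and polynomial identity testing. \emph{FOCS}, 2022.
\bibitem{andrewsforbes} R. Andrews and M. A. Forbes. Ideals, determinants, and straightening: proving and using lower bounds for polynomial ideals. \emph{STOC}, 2022.
\bibitem{baur} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.}, 22, 1983.
\bibitem{bini} D. Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo}, 17, 1980.
\bibitem{borel} A. Borel. \emph{Linear Algebraic Groups}. Springer, second edition, 1991.
\bibitem{boutsidis} C. Boutsidis and A. Gittens. Improved matrix algorithms via the subsampled randomized Hadamard transform. \emph{SIAM J. Matrix Anal. Appl.}, 34, 2013.
\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
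\bibitem{bcs} P. B\"urgisser, M. Clausen and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{bkl} P. B\"urgisser, M. Karpinski and T. Lickteig. Some computational problems of linear algebra as hard as matrix multiplication. \emph{Comput. Complexity}, 1, 1991.
\bibitem{slse} G.-Y. Chen, D.-Y. Xie and X. Yang. Sequential least-squares estimators with fast randomized sketching for linear statistical models. arXiv:2509.06856, 2025.
\bibitem{spcg} G.-Y. Chen, D.-Y. Xie, X. Yang and Z.-H. Zheng. Sequential preconditioned conjugate gradient method for linear statistical models. arXiv:2607.25272, 2026.
\bibitem{chenakkod} S. Chenakkod, M. Derezi\'nski, X. Dong and M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. \emph{STOC}, 2024.
\bibitem{cheng} Y. Cheng, I. Diakonikolas, R. Ge and D. P. Woodruff. Faster algorithms for high-dimensional robust covariance estimation. \emph{COLT}, 2019.
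\bibitem{davidson} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{derezinski} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{devroye} L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
\bibitem{dobriban} E. Dobriban and S. Liu. Asymptotics for sketching in least squares regression. \emph{NeurIPS}, 2019.
\bibitem{drineas} P. Drineas, M. W. Mahoney, S. Muthukrishnan and T. Sarl\'os. Faster least squares approximation. \emph{Numer. Math.}, 117, 2011.
\bibitem{epperly} E. N. Epperly. Fast and forward stable randomized algorithms for linear least-squares problems. \emph{SIAM J. Matrix Anal. Appl.}, 45, 2024.
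\bibitem{epperlywebber} E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
\bibitem{gill} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{haas} I.-B. Haas, M. B. Giles and Y. Nakatsukasa. A multilevel sketch-and-solve method for overdetermined least squares problems. arXiv:2605.25809, 2026.
\bibitem{hartman} P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. \emph{Amer. J. Math.}, 81, 1959.
\bibitem{liye} J. Li and G. Ye. Robust Gaussian covariance estimation in nearly-matrix multiplication time. \emph{NeurIPS}, 2020.
\bibitem{lotti} G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.}, 23, 1983.
\bibitem{musco} C. Musco, P. Netrapalli, A. Sidford, S. Ubaru and D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. \emph{ITCS}, 2018.
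\bibitem{pilanci} M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{rokhlin} V. Rokhlin and M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. \emph{Proc. Natl. Acad. Sci. USA}, 105, 2008.
\bibitem{sarlos} T. Sarl\'os. Improved approximation algorithms for large matrices via random projections. \emph{FOCS}, 2006.
\bibitem{schonhage} A. Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.}, 10, 1981.
\bibitem{strassen} V. Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.}, 264, 1973.
\bibitem{tropp} J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.}, 3, 2011.
\bibitem{ustunel} A. S. \"Ust\"unel and M. Zakai. Random rotations of the Wiener path. \emph{Probab. Theory Related Fields}, 103, 1995.
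\bibitem{wang} R. Wang, Y. Ouyang and W. Xu. Iterative double sketching for faster least-squares optimization. \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Notations}
A \emph{nonscalar step} is a multiplication, division or square root in the sense of Definition \ref{def:alg}. We write $D_\xi$ for a directional derivative, and $DF$ for the Jacobian of a map $F$. We often use the fact that a real analytic function on a connected open set either vanishes identically or has a null zero set.

For a standard Gaussian $\Xi\in\R^{N\times d}$, we have $\Pr\{\sigma_{\min}(\Xi)<\sqrt N-\sqrt d-x\}\le e^{-x^2/2}$ for $x>0$ \citep{davidson}. In particular,
\begin{equation}\label{eq:smin}
\Pr\{\sigma_{\min}(\Xi)<\sqrt N/2\}\le e^{-N/32}\qquad\text{if }N\ge16d .
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}[\textbf{Proof}]
The sketches cost $O(Nd\log N)$, and $Nd\le\MM(d,N,k)$. By (M1) and (M3), forming $\hat H^{-1}$ and $B_0$ costs $d^\omega N^{o(1)}$, and each iteration costs $\MM(d,N,k)N^{o(1)}$.

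Let $U$ be an orthonormal basis of the range of $X$. Put $\Gamma=U^\top S^\top SU$, $R=Y-X\hat B$ and $E_j=U^\top X(B_j-\hat B)$. Then
\[
E_0=\Gamma^{-1}U^\top S^\top SR,\qquad E_{j+1}=(I-\Gamma^{-1})E_j .
\]
On the event in \eqref{eq:srht}, we have $\|I-\Gamma^{-1}\|\le1/3$ and $\|E_0\|_F\le\|\Gamma^{-1/2}\|\|S\|\|R\|_F\le2\sqrt N\|R\|_F$. The choice of $J$ gives the error bound.

In model \eqref{eq:model}, $\E\|R\|_F^2\le Nk$. Hence $\|X(\hat B-B)\|_F+N^{-1}\|R\|_F$ has second moment at most $4dk$. By Markov's inequality, $\|X(\tilde B-B)\|_F^2\le40dk$ with probability at least $0.89$. Applying \eqref{eq:smin} to $X\Sigma^{-1/2}$ gives $\|\Sigma^{1/2}(\tilde B-B)\|_F^2\le160dk/N$ with probability at least $0.89-e^{-5}>2/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}}
We need three lemmas. Write $w=(V,A,Z)$. A value is \emph{inspected} if it is a divisor, a radicand, the subject of a sign test, or an output.

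\begin{lemma}\label{lem:cells}
Up to a null set, the space of triples $w$ is a disjoint union of countably many connected open sets, called \emph{cells}, with the following properties.
\begin{itemize}
\item[(a)] Each cell has a path of the tree. Every point of the cell has a neighborhood on which the algorithm follows this path for all large $t$.
\item[(b)] Some of the inspected values on the path vanish on these neighborhoods for all large $t$. The others, listed in order as $f_1,\dots,f_\tau$ with $\tau\le T+s$, have the form
\[
f_i=\pm t^{e_i}u_i\big(w,t^{-1/2^T}\big).
\]
The sign and $e_i$ are constant on the cell. The function $u_i$ is analytic near $(w,0)$ for each $w$ in the cell, and $\phi_i(w):=u_i(w,0)>0$.
\item[(c)] There are real polynomials $P_i$ such that
\begin{equation}\label{eq:rec}
\phi_i=P_i\big(w,\phi_1^{\pm1/2},\dots,\phi_{i-1}^{\pm1/2}\big),\qquad i=1,\dots,\tau .
\end{equation}
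The cell is a connected component of the set of real $w$ for which this recursion produces only positive values.
\end{itemize}
\end{lemma}

\begin{proof}[\textbf{Proof}]
We descend the tree, starting with the whole space as a single cell. We maintain the following invariant on the current cell. Every available value is a locally convergent series in decreasing powers of $t$, with exponents in $2^{-j}\mathbb Z$ after $j$ square roots. Its coefficients are polynomials in $w$ and in the functions $\phi_i^{\pm1/2}$ introduced so far. The invariant holds for the inputs, and it is preserved by affine combinations and products.

Suppose that a value $f$ is inspected. If all its coefficients vanish identically on the cell, then $f=0$ for large $t$. Such an $f$ cannot be a divisor, and the branch, root or output is determined.

Otherwise, take the first coefficient that does not vanish identically. Remove its zero set, which is null, and pass to the connected components of what remains. On each component this coefficient equals $\pm\phi$ with $\phi>0$, and we append $\phi$ to the list. We have $f=\pm t^e\phi\,(1+\eta)$, where $\eta$ is a series in negative powers of $t$. The sign of $f$ is thus determined for large $t$, and it is positive if $f$ is a radicand. The binomial series for $(1+\eta)^{-1}$ and $(1+\eta)^{1/2}$ show that division by $f$ and the square root of $f$ preserve the invariant.

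Each node inspects at most one value, and there are $s$ outputs. All assertions follow from the construction.
\end{proof}

On a cell, introduce auxiliary variables $\lambda\in\R^\tau$ and define
\[
\Psi=\sum_{i=1}^\tau\lambda_i\log\phi_i,\qquad G=\nabla_Z\Psi\in\R^{\ell\times m}.
\]
Let $\cW(w,\lambda)$ be the image of the derivative of $G$ with respect to $(Z,\lambda)$. Thus
\begin{equation}\label{eq:W}
\cW(w,\lambda)=\operatorname{range}(\nabla_Z^2\Psi)+\operatorname{span}\{\nabla_Z\phi_1,\dots,\nabla_Z\phi_\tau\}.
\end{equation}

\begin{lemma}\label{lem:rank}
At every point of a cell and for every $\lambda$, we have $\brk(\cT_{\cW(w,\lambda)})\le8T+2s$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Near the given point and for large $t$, the path is a straight-line program. Replace the roots of identically vanishing radicands by zero. The remaining divisors are nonzero and the remaining radicands are positive, so the program is analytic in its input $(V,tVA+Z)$. Put
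\[
G_t=\sum_i\lambda_i\nabla_Z\log|f_i| .
\]
By Lemma \ref{lem:cells}(b), $G_t\to G$ together with all derivatives, and $\nabla_A\log|f_i|$ stays bounded. The chain rule gives
\[
V^\top\nabla_Z\log|f_i|=t^{-1}\nabla_A\log|f_i| .
\]
Letting $t\to\infty$, we obtain the identity $V^\top G=0$ on the cell. Differentiate it in a direction $\xi$ of the variables $(Z,\lambda)$ and in a direction $\Delta$ of the variable $V$:
\begin{equation}\label{eq:key}
\Delta^\top D_\xi G=-V^\top D_\Delta D_\xi G=-\lim_{t\to\infty}V^\top D_\Delta D_\xi G_t .
\end{equation}

Now fix $A$ and $t$. The input of the program is then linear in $(V,Z)$, so it is available at no cost. Reverse differentiation \citep{baur} computes $G_t$ from $(V,Z,\lambda)$ as follows. It runs the program, forms the $\tau$ quotients $\lambda_i/f_i$, and propagates them backwards with at most two nonscalar steps per original step. The total is at most $3T+\tau\le4T+s$ nonscalar steps.

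Next expand this computation to second order at the given point, as in \citep{strassen}. Let subscripts denote homogeneous Taylor components. The quadratic part of the result $z$ of a step is
\[
x_0y_2+x_2y_0+x_1y_1,\qquad \frac{x_2-z_0y_2-z_1y_1}{y_0},\qquad \frac{x_2-z_1^2}{2z_0}
\]
for $z=xy$, $z=x/y$ and $z=\sqrt x$, respectively. Each step therefore contributes one new product of two linear forms. The part of such a product that is bilinear in $(\Delta,\xi)$ has rank at most two. Hence $(\Delta,\xi)\mapsto D_\Delta D_\xi G_t$ has rank at most $8T+2s$.

In \eqref{eq:key}, $V$ is a fixed matrix. It follows that $(\Delta,\xi)\mapsto\Delta^\top D_\xi G$ has border rank at most $8T+2s$. Composing with a right inverse of the surjection $\xi\mapsto D_\xi G$ onto $\cW(w,\lambda)$ gives the claim.
\end{proof}

The third lemma is classical \citep{hartman}. We include its proof.

\begin{lemma}\label{lem:flat}
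Suppose that the Hessian $H$ of a smooth function $\Psi$ has constant rank near a point $x$. Then $\nabla\Psi$ is constant near $x$ on the affine space $x+\ker H(x)$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
By the constant rank theorem, the level sets of $\nabla\Psi$ near $x$ are submanifolds with tangent spaces $\ker H$. Let $u,v$ be vector fields in $\ker H$. Differentiating $Hv=0$ in any direction $y$ gives $D^3\Psi[y,v,\cdot]+HD_yv=0$. Pairing with $u$ gives $D^3\Psi[y,v,u]=0$ for all $y$. Taking $y=u$ in the first identity now gives $HD_uv=0$. So the level sets have vanishing second fundamental form, and they are locally affine.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:structure}}]
By Fubini's theorem, for almost every $(V,A)$, almost every $Z$ gives a point of some cell. Fix such a pair. Let $\mathcal C$ be a connected component of the slice of a cell at $(V,A)$. There are countably many such sets, and they are disjoint and open.

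\emph{Step 1: local flats.} The Hessian of $\Psi$ in the joint variables $(Z,\lambda)$ is analytic on $\mathcal C\times\R^\tau$. It therefore has maximal rank on an open set of full measure. Fix $\lambda$ such that this holds at $(Z,\lambda)$ for almost every $Z\in\mathcal C$, and define
\[
F(Z)=\big(\phi_1(Z),\dots,\phi_\tau(Z),G(Z,\lambda)\big).
\]
Let $q$ be the maximal rank of $DF$ on $\mathcal C$. Let $\mathcal C^*\subseteq\mathcal C$ be the open set of full measure on which both ranks are maximal. By \eqref{eq:W} and the symmetry of $\nabla_Z^2\Psi$,
\begin{equation}\label{eq:ker}
\ker DF(Z)=\cW(w,\lambda)^\perp\qquad\text{for all }Z\in\mathcal C .
\end{equation}
If $v\in\ker DF(Z)$, then $(v,0)$ lies in the kernel of the joint Hessian. The joint gradient of $\Psi$ is $(G,\log\phi_1,\dots,\log\phi_\tau)$. By Lemma \ref{lem:flat}, for $Z\in\mathcal C^*$ the map $F$ is constant near $Z$ on
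\[
L(Z)=Z+\ker DF(Z).
\]

\emph{Step 2: entire flats.} Let $\mathcal U\subseteq\CC^{\ell\times m}$ be the open set on which the recursion \eqref{eq:rec}, with principal square roots, gives $\operatorname{Re}\phi_i>0$ for all $i$. Each coordinate of $F$ is a polynomial in $Z$ and the $\phi_i^{\pm1/2}$, so $F$ extends holomorphically to $\mathcal U$.

Fix $Z\in\mathcal C^*$, and let $L_{\CC}$ be the complexification of $L(Z)$. Suppose that $\phi_1,\dots,\phi_{i-1}$ are positive constants on $L_{\CC}$. By \eqref{eq:rec}, $\phi_i$ restricts to a polynomial on $L_{\CC}$. This polynomial is constant on a real neighborhood of $Z$ in $L(Z)$, and hence on all of $L_{\CC}$. By induction, $L_{\CC}\subseteq\mathcal U$ and every $\phi_i$ is constant on $L_{\CC}$. The same argument then applies to $G$, so $F$ is constant on $L_{\CC}$. Since $L(Z)$ is connected, Lemma \ref{lem:cells}(c) also gives $L(Z)\subseteq\mathcal C$.

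\emph{Step 3: the Jacobian is one.} Fix $Z_0\in\mathcal C^*$. Choose orthonormal coordinates $(x,y)\in\R^q\times\R^{\ell m-q}$ centered at $Z_0$, with $\ker DF(Z_0)=\{x=0\}$. Take a small ball $O\subseteq\R^q$ around the origin such that $(x,0)\in\mathcal C^*$ for $x\in O$ and $x\mapsto F(x,0)$ is an injective immersion on $O$. The flat through $(x,0)$ is then a graph over the $y$ coordinates. It is the image of
\[
y\mapsto\Phi(x,y)=\big(x+\Lambda(x)y,\;y\big),
\]
where the matrix $\Lambda(x)$ is analytic in $x$. By Step 2,
\[
F(\Phi(x,y))=F(x,0)\qquad\text{for all }x\in O,\ y\in\CC^{\ell m-q}.
\]
Differentiating in $x$ gives
\begin{equation}\label{eq:jac}
DF(\Phi(x,y))\begin{bmatrix}I_q+D_x(\Lambda(x)y)\\0\end{bmatrix}=D_xF(x,0).
\end{equation}
The right side has rank $q$. Therefore $\det(I_q+D_x(\Lambda(x)y))$, which is a polynomial in $y$, has no complex zero. It must be constant, and its value at $y=0$ is one.

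Thus $\Phi$ has Jacobian one on $O\times\R^{\ell m-q}$. It is injective there, because $F(\Phi(x,y))$ determines $x$. Its image is an open union of entire flats, which we call a \emph{tube}.

\emph{Step 4: assembling the tubes.} By \eqref{eq:jac}, $DF$ has rank $q$ at every point $Z$ of a tube. The flat of that tube through $Z$ is therefore $Z+\ker DF(Z)$, whichever tube is used. So flats from different tubes either coincide or are disjoint.

Let $\Omega$ be the union of all tubes over all $\mathcal C$. It is open, it has full measure, and it is partitioned into flats. Cover it by countably many tubes with charts $\Phi_j$ and bases $O_j$. Let $O_j'\subseteq O_j$ be the Borel set of those $x$ whose flat is not in an earlier tube. By Step 3,
\[
\int f\,dZ=\sum_j\int_{O_j'}\int f(\Phi_j(x,y))\,dy\,dx .
\]
On each flat, $dy$ is a constant multiple of Euclidean volume. Absorbing this multiple into $dx$ defines $\nu$ and proves (ii).

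By Lemma \ref{lem:cells}(b), each output tends on $\mathcal C$ to $0$, to $\pm\phi_i$ or to $\pm\infty$. Each connected component of $\Omega$ lies in a single $\mathcal C$, so (i) holds. Finally, (iii) follows from \eqref{eq:ker} and Lemma \ref{lem:rank}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The first lemma turns the dimension of $\cW$ into a lower bound on border rank.

\begin{lemma}\label{lem:young}
Let $\cW$ be a subspace of $\ell\times b$ matrices of dimension $q\ge1$. For every real $n\ge b$,
\[
\brk(\cT_\cW)\ge\min\Big\{1,\frac q{nb}\Big\}\,\MM(p,n,b).
\]
\end{lemma}

\begin{proof}[\textbf{Proof}]
We work over $\CC$. Consider the $q$-dimensional subspaces $\cW'$ with $\brk(\cT_{\cW'})\le\brk(\cT_\cW)$. By (M2), they form a nonempty Zariski closed subset of the Grassmannian. This subset is stable under multiplication by invertible matrices on either side.

Borel's fixed point theorem states that a connected solvable algebraic group acting on a nonempty projective variety has a fixed point \citep[Theorem 10.4]{borel}. Hence one such $\cW'$ is stable under invertible upper triangular matrices on the left and lower triangular matrices on the right. Stability under diagonal matrices shows that $\cW'$ is spanned by matrix units. Stability under triangular matrices shows that their positions form a Young diagram.

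Let $a_1\ge\dots\ge a_b$ be the column lengths of this diagram. They sum to $q$, so some $j$ satisfies $ja_j\ge q/(1+\log b)$. The diagram contains an $a_j\times j$ rectangle, and (M2) gives $\brk(\cT_\cW)\ge\MM(p,a_j,j)$.

Put $a^*=nb/j$. Since $j\le b\le n\le a^*$ and $a^*j=nb$, the point $(\log n,\log b)$ is a convex combination of $(\log a^*,\log j)$ and $(\log j,\log a^*)$. By (M1), $\MM(p,a^*,j)\ge\MM(p,n,b)$. Using (M1) again,
\[
\brk(\cT_\cW)\ge\min\Big\{1,\frac{a_j}{a^*}\Big\}\MM(p,a^*,j)
\ge\frac{\min\{1,q/(nb)\}}{1+\log b}\,\MM(p,n,b).
\]

To remove the logarithm, note that the $i$-th tensor power of $\cT_\cW$ is the map \eqref{eq:tensor} for the subspace $\cW^{\otimes i}$, with parameters $\ell^i,p^i,b^i,q^i$. Apply the last inequality to this map, with $n^i$ in place of $n$:
\[
\brk(\cT_\cW)^i\ge\frac{\big(\min\{1,q/(nb)\}\,\MM(p,n,b)\big)^i}{1+i\log b}.
\]
Take $i$-th roots and let $i\to\infty$.
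\end{proof}

For the rest of this subsection, put $p=\lfloor d/2\rfloor$ and $h=d-p$. For $A_1\in\R^{p\times h}$ define
\[
g_t=\begin{bmatrix}I_p&tA_1\\0&I_h\end{bmatrix}.
\]
If $\Xi$ is standard Gaussian, the rows of $X=\Xi g_t$ have covariance $\Sigma=g_t^\top g_t$. Let the subscript $\mathrm{low}$ denote the last $h$ rows of a matrix. Then
\begin{equation}\label{eq:low}
\|\Sigma^{1/2}(\tilde B-B)\|_F=\|g_t(\tilde B-B)\|_F\ge\|\tilde B_{\mathrm{low}}-B_{\mathrm{low}}\|_F .
\end{equation}
We also use the reverse Fatou lemma: if each event of a sequence has probability at least $2/3$, then with probability at least $2/3$ infinitely many of them occur.

\begin{lemma}\label{lem:square}
Under the assumptions of Theorem \ref{thm:main}, $8T+2h\ge p^\omega/4$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Draw independent standard Gaussian arrays
\[
R=[V,Z_1]\in\R^{d\times(p+h)},\qquad A=[A_1,A_2]\in\R^{p\times(h+1)},
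\]
together with $\theta\in\R^d$, $\Xi\in\R^{N\times d}$ and $\zeta\in\R^{N\times k}$. Put $Z_2=R\theta$, $Z=[Z_1,Z_2]$ and $U=\Xi R^{-1}$. The tuple $(U,\zeta,V,A,Z)$ has a joint density.

Give the algorithm the design $X$ and the first response $y$ defined by
\[
X=U[V,\;tVA_1+Z_1]=\Xi g_t,\qquad y=tU(tVA_2+Z_2)+\zeta_1 ,
\]
where $\zeta_1$ is the first column of $\zeta$. Use the other columns of $\zeta$ as the other responses. Conditionally on $(R,A,\theta)$, this is an instance of Definition \ref{def:prec}. The first column of its coefficient matrix is
\[
\beta=g_t^{-1}\Big(t^2\begin{bmatrix}A_2\\0\end{bmatrix}+t\theta\Big),\qquad\text{so that}\qquad \beta_{\mathrm{low}}=t\theta_{\mathrm{low}} .
\]
Let $\tilde\beta$ be the first column of the output. By \eqref{eq:low}, with probability at least $2/3$,
\begin{equation}\label{eq:succ1}
\|t^{-1}\tilde\beta_{\mathrm{low}}-\theta_{\mathrm{low}}\|\le t^{-1}\sqrt{dk/n}\qquad\text{for infinitely many integers }t .
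\end{equation}

By Fubini's theorem, we can fix the random tree, $U$ and $\zeta$ so that \eqref{eq:succ1} holds on a set of $(V,A,Z)$ of positive measure. The map from $(V,tVA+Z)$ to $t^{-1}\tilde\beta_{\mathrm{low}}$ is now a deterministic algorithm of cost at most $T$ with $h$ outputs, and its coefficients are Laurent polynomials in $t$. Apply Theorem \ref{thm:structure} with $\ell=d$ and $m=h+1$. We can fix $(V,A)$, with $V$ of full rank, so that the theorem applies and $\chi(Z)=\theta_{\mathrm{low}}$ on a set of $Z$ of positive measure.

Choose $Q\in\R^{h\times d}$ of rank $h$ with $QV=0$. Since $Z_2=R\theta$, on this set we have
\[
QZ_1\,\chi(Z)=QZ_2 .
\]
By (i), this identity holds throughout some connected component of $\Omega$, on which $\chi$ is analytic. Differentiating in $Z_2$ gives $QZ_1\,D_{Z_2}\chi=Q$. Hence the $h\times h$ matrix $QZ_1$ is invertible throughout the component, and in particular on an entire flat $L$.

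The image of $L$ under $Z\mapsto QZ_1$ is thus an affine space $K_0+\mathcal K$ of invertible matrices. The space $K_0^{-1}\mathcal K$ contains no nonzero symmetric matrix $K$. Indeed, such a $K$ would have a real eigenvalue $\mu\ne0$, and $K_0(I-K/\mu)$ would be singular. So $\mathcal K$ has codimension at least $h(h+1)/2$. The map $Z\mapsto QZ_1$ is surjective, so the normal space $\cW$ of $L$ has dimension at least $h(h+1)/2$.

By (iii) and Lemma \ref{lem:young}, the latter with both of its parameters $b$ and $n$ equal to $h+1$,
\[
8T+2h\ge\frac{h}{2(h+1)}\,\MM(p,h+1,h+1)\ge\frac{p^\omega}{4}.\qedhere
\]
\end{proof}

The next lemma bounds the Fisher information that a flat carries about the correlations between two blocks of columns.

\begin{lemma}\label{lem:fisher}
Let $z=[z',z'']\in\R^{N\times(h+k)}$ be standard Gaussian. Let $L$ be its flat in a partition that satisfies Theorem \ref{thm:structure}(ii). Let $q_1$ and $q_2$ be the dimensions of the projections of the normal space of $L$ onto the first $h$ and the last $k$ columns. Then
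\[
\E\big\|\E[z'^\top z''\mid L]\big\|_F^2\le\E\,[\,kq_1+hq_2\,].
\]
\end{lemma}

\begin{proof}[\textbf{Proof}]
Regard $z$ as a vector. Let $\Pi$ be the orthogonal projection onto the normal space of $L$, and put $\Pi'=I-\Pi$. By (ii), conditionally on $L$, the vector $z$ is Gaussian with covariance $\Pi'$.

The $(i,j)$ entry of $z'^\top z''$ equals $\frac12\langle z,K_{ij}z\rangle$. Here $K_{ij}$ is the symmetric operator that exchanges column $i$ of $z'$ with column $j$ of $z''$ and annihilates the other columns. This entry has mean zero and variance $\frac12\|K_{ij}\|_F^2$. Given $L$, the variance of its purely quadratic part is $\frac12\|\Pi'K_{ij}\Pi'\|_F^2$, and its linear part is uncorrelated with that part. Therefore
\[
\Var\big((z'^\top z'')_{ij}\mid L\big)\ge\tfrac12\|\Pi'K_{ij}\Pi'\|_F^2\ge\tfrac12\|K_{ij}\|_F^2-\|K_{ij}\Pi\|_F^2 .
\]
By the law of total variance,
\[
\E\big(\E[(z'^\top z'')_{ij}\mid L]\big)^2\le\E\tr(K_{ij}^2\Pi).
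\]
Let $\Pi_1$ and $\Pi_2$ be the projections onto the two blocks of columns. Then $\sum_{i,j}K_{ij}^2=k\Pi_1+h\Pi_2$. Moreover, $\tr(\Pi_1\Pi)\le\operatorname{rank}(\Pi_1\Pi)=q_1$, and likewise $\tr(\Pi_2\Pi)\le q_2$. Summing over $i$ and $j$ finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Put $D=hk$ and $\delta=36/\sqrt n$. Take $d_0\ge576$, so that $D\ge288$. Note also that $dk\le2D$.

\emph{Step 1: the instance.} Draw independent standard Gaussian matrices $V\in\R^{N\times p}$, $Z_1\in\R^{N\times h}$, $\zeta\in\R^{N\times k}$ and $A=[A_1,A_2]\in\R^{p\times(h+k)}$. Independently, draw $\Theta\in\R^{h\times k}$ with independent $\mathcal N(0,\delta^2)$ entries. Put
\[
Z_2=Z_1\Theta+\zeta,\qquad X=[V,\;tVA_1+Z_1],\qquad Y=tVA_2+Z_2 .
\]
The input $[X,Y]$ is $[V,\;tVA+Z]$ with $Z=[Z_1,Z_2]$. Moreover,
\[
X=[V,Z_1]\,g_t,\qquad Y=XB+\zeta,\qquad B=\begin{bmatrix}t(A_2-A_1\Theta)\\\Theta\end{bmatrix}.
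\]
By \eqref{eq:low}, with probability at least $2/3$ we have $\|\tilde B_{\mathrm{low}}-\Theta\|_F^2\le2D/n$ for infinitely many integers $t$.

The pair $(Z,\Theta)$ is independent of the tree, $V$ and $A$. We can therefore fix the tree, $V$ and $A$ so that this event still has probability at least $2/3$ and Theorem \ref{thm:structure} applies to the $D$ outputs $\tilde B_{\mathrm{low}}$. Their limit $\chi$ is a function of the flat $L$ of $Z$. The event
\[
\mathcal E=\big\{\|\chi-\Theta\|_F\le\sqrt{2D/n}\big\}
\]
has probability at least $2/3$.

\emph{Step 2: the flat must be informative.} Let $\psi=\chi/\|\chi\|_F$ if $\chi$ is finite and nonzero, and let $\psi=0$ otherwise. We always have $\langle\psi,\Theta\rangle\ge-\|\Theta\|_F$. On $\mathcal E$ we have $\langle\psi,\Theta\rangle\ge\|\Theta\|_F-2\sqrt{2D/n}$. The variance of a chi-squared variable gives $\E\big|\|\Theta\|_F-\delta\sqrt D\big|\le\sqrt2\,\delta$. Consequently,
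\begin{equation}\label{eq:corr}
\E\langle\psi,\Theta\rangle\ge\frac{\delta\sqrt D}3-\sqrt2\,\delta-2\sqrt{\frac{2D}n}\ge\frac{\delta\sqrt D}6 .
\end{equation}

The posterior mean of $\Theta$ is $\E[\Theta\mid Z]=(Z_1^\top Z_1+\delta^{-2}I)^{-1}Z_1^\top Z_2$. It follows that $\E[Z_1^\top\zeta\mid Z]=\delta^{-2}\E[\Theta\mid Z]$. Since $\psi$ is a function of $L$ and $\|\psi\|_F\le1$,
\[
\E\langle\psi,\Theta\rangle=\delta^2\,\E\langle\psi,Z_1^\top\zeta\rangle
\le\delta^2\Big(\E\big\|\E[Z_1^\top\zeta\mid L,\Theta]\big\|_F^2\Big)^{1/2}.
\]
Together with \eqref{eq:corr}, this gives
\begin{equation}\label{eq:info}
\E\big\|\E[Z_1^\top\zeta\mid L,\Theta]\big\|_F^2\ge\frac{D}{36\,\delta^2}=\frac{hkn}{36^3}.
\end{equation}

\emph{Step 3: an informative flat is expensive.} Fix $\Theta$. The matrix $z=[Z_1,\zeta]$ is standard Gaussian, and it is an invertible linear function of $Z$. The flats in the $z$ coordinates again satisfy (ii). A flat with normal space $\cW$ in the $Z$ coordinates has normal space
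\[
\big\{[W_1+W_2\Theta^\top,\;W_2]:[W_1,W_2]\in\cW\big\}
\]
in the $z$ coordinates. Its projections onto the two blocks of columns have the form $\cW_j=\{WC_j:W\in\cW\}$ for fixed matrices $C_1$ and $C_2$.

Since $\Delta^\top(WC_j)=(\Delta^\top W)C_j$, the map $\cT_{\cW_j}$ is obtained from $\cT_\cW$ by linear substitutions. By (iii),
\[
\brk(\cT_{\cW_j})\le8T+2D,\qquad j=1,2 .
\]
By \eqref{eq:info} and Lemma \ref{lem:fisher}, there are a value of $\Theta$ and a flat for which
\[
k\dim\cW_1+h\dim\cW_2\ge hkn/36^3 .
\]
Put $\gamma=1/(2\cdot36^3)$. Then $\dim\cW_1\ge\gamma nh$ or $\dim\cW_2\ge\gamma nk$. Apply Lemma \ref{lem:young} with $b=h$ in the first case and $b=k$ in the second. This is allowed because $h,k\le d\le n$. Using $k\le2h$, $d\le3p$ and (M1), we obtain
\[
8T+2D\ge\gamma\min\{\MM(p,n,h),\MM(p,n,k)\}\ge\frac\gamma6\,\MM(d,n,k).
\]

Finally, since $\omega\ge2$, Lemma \ref{lem:square} gives $T\ge c'd^\omega$ when $d_0$ is large enough. In particular, $D\le d^2\le T/c'$. Combining the two bounds proves the theorem.
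\end{proof}

\subsection{Proofs of Corollaries \ref{cor:fixed} and \ref{cor:cov}}
\begin{proof}[\textbf{Proof of Corollary \ref{cor:fixed}}]
Run the algorithm on a Gaussian design. By \eqref{eq:smin}, with probability at least $3/4-e^{-N/32}\ge2/3$,
\[
\|\Sigma^{1/2}(\tilde B-B)\|_F^2\le\frac4N\|X(\tilde B-B)\|_F^2\le\frac{4\kappa dk}N .
\]
The algorithm thus has precision $n=N/(4\kappa)\ge d$. Apply Theorem \ref{thm:main} and (M1).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:cov}}]
(a) Consider a regression problem with $d'=\lceil d/2\rceil$ features, design covariance $\Sigma_x$ and $k=d-d'$ responses. The rows $(x,y)$ of $[X,Y]$ are independent centered Gaussian vectors in $\R^d$ with a positive definite covariance. Apply the covariance estimator to them and return
\[
\tilde B=\tilde\Sigma_{xx}^{-1}\tilde\Sigma_{xy},
\]
or return $0$ if the inversion meets a zero pivot. By (M3), the total cost is at most $T+d^{\omega+o(1)}$.

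The map $(x,y)\mapsto(\Sigma_x^{-1/2}x,\;y-B^\top x)$ whitens the rows. It transforms $\tilde\Sigma$ into $I+E'$, where $E'$ is orthogonally similar to $E$. Two of its blocks are
\[
I+E'_{11}=\Sigma_x^{-1/2}\tilde\Sigma_{xx}\Sigma_x^{-1/2},\qquad
E'_{12}=\Sigma_x^{-1/2}(\tilde\Sigma_{xy}-\tilde\Sigma_{xx}B).
\]
On the event in the hypothesis, $\tilde\Sigma_{xx}$ is positive definite and
\[
\|\Sigma_x^{1/2}(\tilde B-B)\|_F^2=\|(I+E'_{11})^{-1}E'_{12}\|_F^2\le4d^{2-a}\le\frac{d'k}{d^a/20}.
\]
So this estimator has precision $d^a/20$, which exceeds $d'$ for large $d$. By Theorem \ref{thm:main} and (M1),
\[
T+d^{\omega+o(1)}\ge c'\,d^{\omega(1,a,1)} .
\]
Symmetry, convexity and homogeneity give $\omega(1,a,1)\ge\omega\,(a+2)/3>\omega$. The term $d^{\omega+o(1)}$ is therefore negligible for large $d$.

(b) On the event in the hypothesis, $\tilde\Sigma$ is positive definite. By \citep[Theorem 1.1]{devroye}, the total variation distance is then at least $\min\{1,\|E\|_F\}/100$. Hence $\|E\|\le\|E\|_F\le1/2$, and part (a) applies with $a=2$.
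\end{proof}

\end{document}
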